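# DERIVING THE PIGNISTIC PROBABILITY FUNCTION BY A SINGLE AVERAGING.

Claude

*Autonomous unpublished manuscript*

**Summary:** We give a short proof of Smets' characterization of the pignistic probability function, in which one averaging and one identity reduce **any** credibility function to a symmetric one.

## 1. Introduction.

### 1.1. Beliefs and bets.

Smets (1990) separates the **credal level**, where beliefs are described by a monotonic set function, from the **pignistic level**, where betting calls for a probability function. His main result, his theorem 5, says that a few coherence axioms leave only one way to pass from the first to the second. This is the **generalized insufficient reason principle** (Dubois and Prade 1982, Williams 1982). His derivation relies on the solutions of the bisymmetry, Pexider and Cauchy equations (Aczél 1966). It leads to a linear form with unknown coefficients, whose computation is left to the reader.

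The result is the Shapley value of game theory (see Dubois, Prade and Smets 2008), so once linearity is established, the proofs known for that value apply. The standard short one is due to Shapley (1953). It shows that the unanimity games form a basis, finds the value on that basis, and deals with the negative coefficients of the expansion. The explicit formula then requires either a further summation or a check that a formula known beforehand satisfies the axioms. Dubey (1975) and Weber (1988) determine the coefficient of each set by a recursion. Young (1985) argues by induction on the length of the unanimity expansion.

The closest proof to ours is that of Pintér (2015), written for Young's axioms. It builds a chain of increasingly symmetric games, preserving one player's increments at each link, and carries the known formula back along the chain by induction. The symmetric function $s$ used below is the one his construction gives at its last link. Averages over sets of equal size are also familiar in formulas for the value (Kleinberg and Weiss 1986).

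Our contribution is to replace the whole chain by one averaging. The resulting proof (theorem 3) has no basis, no Moebius inversion, no unknown coefficients and no induction, and it produces the formula instead of presupposing it. Theorems 1 and 2 first obtain linearity from Smets' axioms in a few lines. No outside result is used in these three proofs.

### 1.2. The propositional space.

The propositions form a finite Boolean algebra. We number its atoms by $N=\{1,\dots,n\}$ and identify each proposition with a subset of $N$. We write $A\cup j$ and $A\setminus j$ for $A\cup\{j\}$ and $A\setminus\{j\}$.

Let $u$ be a function on the subsets of $N$. The atom $j$ is **null** for $u$ if $u(A\cup j)=u(A)$ for all $A$. For a permutation $\sigma$ of $N$, we put $u^\sigma(A)=u(\sigma(A))$.

## 2. The credibility function.

We keep Smets' labels for the axioms.

**Axioms A1 to A5: credibility.** An agent's beliefs are described by a function $Cr:2^N\to[\phi,\psi]$, monotonic for inclusion, with $Cr(\emptyset)=\phi$. If the frame is exhaustive, $Cr(N)=\psi$.

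Any such function is a **credibility function**. In the **closed world** every frame is exhaustive. In the **open world** $Cr(N)<\psi$ is allowed. Our proofs cover both cases.

Smets' axiom A6 gives equal credibility to equivalent propositions. It ensures that relabelling the atoms turns $Cr$ into some $Cr^\sigma$, and we absorb it into axiom P3 below.

## 3. $\alpha$-combined credibility spaces.

Fix one number $\alpha\in(0,1)$. Take two spaces with $n$ atoms each and credibility functions $Cr_1$ and $Cr_2$. A random device selects the first space with probability $\alpha$, and the second otherwise. Let $Cr_{12}(A)$ be the credibility that the true atom of the selected space has its number in $A$.

**Axiom C1: pointwise compositionality.** There is a function $F$ such that, for all $Cr_1$, $Cr_2$ and $A$,
$$Cr_{12}(A)=F(Cr_1(A),Cr_2(A)).$$

**Axiom C0: the Bayesian case.** Probability functions on exhaustive frames are credibility functions. If $Cr_1$ and $Cr_2$ are probability functions, so is $Cr_{12}$.

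Only the label C0 is new. Smets takes this premise for granted when he derives his equation (2), and we show in §5 that his theorem would fail without it.

He also requires $F$ to be continuous (C2), strictly monotonic (C3) and idempotent (C4). We need none of these, except that C3 is what excludes the degenerate values $\alpha=0$ and $\alpha=1$, as (1) below shows.

## 4. The pignistic probability function.

**Axiom P1: dependence on beliefs.** The pignistic probability of atom $j$ is a number $P(j)=\Gamma_j(Cr)\in[0,1]$ determined by $j$ and the values of $Cr$. The function $P=\Gamma(Cr)$ extends to propositions by addition.

**Axiom P2: combined bets.** $\Gamma(Cr_{12})=\alpha\,\Gamma(Cr_1)+(1-\alpha)\,\Gamma(Cr_2)$.

**Axiom P3: anonymity.** $\Gamma_j(Cr^\sigma)=\Gamma_{\sigma(j)}(Cr)$ for every permutation $\sigma$.

**Axiom Q1: sum property.** If $Cr(N)=\psi$, then $P(N)=1$.

**Axiom Q2: false event.** If $j$ is null for $Cr$, then $P(j)=0$.

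**Axiom Q3: probabilities are kept.** If $Cr$ is a probability function, then $\Gamma(Cr)=Cr$.

Smets words Q2 in terms of contradictory propositions. The two wordings agree: $j$ is null exactly when $Cr$ can be obtained by adjoining a contradictory atom $j$ to the other atoms, and by P1 only the values of $Cr$ matter.

We first identify $F$.

**Theorem 1:** Under these axioms, $\phi=0$, $\psi=1$ and
$$F(x,y)=\alpha x+(1-\alpha)y. \tag{1}$$

**Proof:** A probability function is a credibility function with values 0 at $\emptyset$ and 1 at $N$, so $\phi=0$ and $\psi=1$. Given $x,y\in[0,1]$, choose probability functions with $Cr_1(\{1\})=x$ and $Cr_2(\{1\})=y$. By C0 and Q3, $\Gamma$ leaves $Cr_1$, $Cr_2$ and $Cr_{12}$ unchanged. So P2, read at atom 1, is (1). QED

The next step is the classical fact that bounded solutions of Jensen's equation are affine (see Aczél 1966), followed by a rescaling. Let $M$ be the set of all monotonic functions $u:2^N\to[0,\infty)$ with $u(\emptyset)=0$.

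**Theorem 2:** $\Gamma$ extends to an additive and positively homogeneous map on $M$. The extension satisfies P3, Q2 and $\sum_j\Gamma_j(u)=u(N)$.

**Proof:** Fix $j$, $Cr_1$ and $Cr_2$. For $t\in[0,1]$ put
$$e(t)=\Gamma_j\big(tCr_1+(1-t)Cr_2\big)-t\,\Gamma_j(Cr_1)-(1-t)\,\Gamma_j(Cr_2).$$
Then $|e|\le1$ and $e(0)=e(1)=0$. By (1) and P2,
$$e(\alpha x+(1-\alpha)y)=\alpha e(x)+(1-\alpha)e(y)\qquad\forall x,y\in[0,1].$$
Every $t$ can be written $\alpha x+(1-\alpha)y$ with $y=0$ (if $t\le\alpha$) or with $x=1$ (if $t\ge\alpha$). Hence $\sup|e|\le\max(\alpha,1-\alpha)\sup|e|$, so $e=0$. Thus $\Gamma$ preserves all mixtures.

Put $\Gamma(0)=0$, and $\Gamma(u)=u(N)\,\Gamma(u/u(N))$ for the other $u\in M$. This map is positively homogeneous. It is additive because, for nonzero $u$ and $u'$, normalizing $u+u'$ gives the mixture of $u/u(N)$ and $u'/u'(N)$ with weights proportional to $u(N)$ and $u'(N)$. The three stated properties follow from P3, Q2 and Q1 by rescaling.

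In the open world the map agrees with the given $\Gamma$, because Q2 gives $\Gamma(0)=0$ and a nonzero $Cr$ is a mixture of $Cr/Cr(N)$ and $0$. QED

We come to the main result.

**Theorem 3 (Smets' theorem 5):** Under the axioms, $\phi=0$, $\psi=1$ and, for every credibility function $Cr$ and every atom $j$,
$$P(j)=\frac{d_0+d_1+\dots+d_{n-1}}{n},\qquad d_k=\binom{n-1}{k}^{-1}\sum_{\substack{A\subseteq N\setminus j\\|A|=k}}\big(Cr(A\cup j)-Cr(A)\big). \tag{2}$$

**Proof:** Theorem 1 gives $\phi$ and $\psi$. Let $c$ be the average of $Cr^\sigma$ over the permutations $\sigma$ that fix $j$, and let
$$s(A)=\sum_{0\le k<|A|}d_k .$$
Both functions lie in $M$, the second because $d_k\ge0$.

If $j\notin A$ and $|A|=k$, then $\sigma(A)$ runs equally often through all $k$-element subsets of $N\setminus j$. So $c(A\cup j)-c(A)=d_k=s(A\cup j)-s(A)$. Equivalently,
$$c(A)+s(A\setminus j)=s(A)+c(A\setminus j)\qquad\forall A\subseteq N. \tag{3}$$
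The functions $A\mapsto s(A\setminus j)$ and $A\mapsto c(A\setminus j)$ lie in $M$, and $j$ is null for both. Therefore, using theorem 2,
$$\Gamma_j(Cr)=\Gamma_j(c)=\Gamma_j(s)=\frac{s(N)}{n}.$$
The first equality holds by P3, since each $\sigma$ fixes $j$. The second holds by (3) and Q2. The third holds by P3, since $s$ is invariant under all permutations and the $n$ atoms share the total $s(N)$. This is (2). QED

In Smets' printed formula (4), the term $d_0=Cr(\{j\})$ lacks its factor $1/n$. This is a misprint: both Q3 and his own Moebius form of the result require the factor.

Conversely, (1) and (2) satisfy all the axioms, although the proof above did not need this. Formula (2) is linear in $Cr$ and respects relabelling. Each $d_k$ lies in $[0,1]$, vanishes if $j$ is null, and equals $Cr(\{j\})$ if $Cr$ is a probability function. For Q1, let $m_k$ be the mean of $Cr$ over the $k$-element subsets of $N$. The mean of $d_k$ over the atoms $j$ is $m_{k+1}-m_k$, so $P(N)=m_n-m_0=Cr(N)$.

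The characterization is now complete. The next two sections contain complements.

## 5. Co-credibility function.

For any real set function $u$ with $u(\emptyset)=0$, let $L_j(u)$ be the expression (2) computed from $u$, and let $u^*(A)=u(N)-u(N\setminus A)$. The **co-credibility function** is $Cr^*$.

If $j\notin A$ and $B=N\setminus(A\cup j)$, then $u^*(A\cup j)-u^*(A)=u(B\cup j)-u(B)$. So passing from $u$ to $u^*$ reverses the list $d_0,\dots,d_{n-1}$, and $L(u^*)=L(u)$. In particular $\Gamma(Cr^*)=\Gamma(Cr)$, as Smets observed.

This also shows why the premise C0 must be kept. Let $h(x)=x+x(1-x)$, an increasing bijection of $[0,1]$, and put
$$F'(x,y)=h^{-1}\big(\alpha h(x)+(1-\alpha)h(y)\big),\qquad \Gamma'(Cr)=L(h\circ Cr).$$
Then $F'$ satisfies C1 to C4, and $\Gamma'$ inherits P1 to P3, Q1 and Q2 from $L$. For a probability function $p$ we have $h\circ p=p+r$, where $r(A)=p(A)\,p(N\setminus A)$. As $r^*=-r$, we get $L(r)=0$, so Q3 holds too.

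Yet for $n=2$, $Cr(\{1\})=1/2$, $Cr(\{2\})=0$ and $Cr(N)=1$, we find $\Gamma'_1(Cr)=7/8$, whereas (2) gives $3/4$.

## 6. The Moebius form.

By Moebius inversion (see Shafer 1976), every set function $u$ with $u(\emptyset)=0$ has unique real **masses** $v(B)$, $B\neq\emptyset$, such that $u=\sum_B v(B)\,u_B$. Here $u_B(A)$ is 1 if $B\subseteq A$ and 0 otherwise.

As in Shapley (1953), axioms Q2, P3 and Q1 make $L(u_B)=\Gamma(u_B)$ uniform on $B$. Let $v$ and $w$ be the masses of $Cr$ and $Cr^*$. The linearity of $L$ and §5 give
$$P(j)=\sum_{B\ni j}\frac{v(B)}{|B|}=\sum_{B\ni j}\frac{w(B)}{|B|},$$
which is the generalized insufficient reason principle.

Smets and Kennes (1994) consider a transformation defined only on **belief functions**, those with nonnegative masses. The proofs of §4 apply to this case unchanged, with $M$ replaced by the set of functions with nonnegative masses. One need only check that the four functions in (3) stay in this set. Averaging preserves it. So does passing from $u$ to $A\mapsto u(A\setminus j)$, which just deletes the masses of the sets containing $j$. By (3), $s$ and $c$ then have the same masses on the sets containing $j$, and by symmetry every mass of $s$ equals one of these.

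## 7. Conclusions.

Smets' theorem holds for every monotonic credibility function, in the open world as in the closed one. It needs only one value of $\alpha$ and no regularity assumption on $F$. Our argument uses his anonymity axiom P3 in full, whereas those of Shapley and Pintér need only the equal treatment of interchangeable atoms.

The proof also explains the two factors in (2). The binomial coefficient comes from averaging over the atoms other than $j$. The factor $1/n$ comes from equal sharing in a symmetric state of belief, to which identity (3) reduces the problem. In this sense the generalized insufficient reason principle is the classical one, applied once for each atom.
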